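# A Short Convergence Proof for the Adaptive Parallel Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's parallel primal-dual method solves convex-concave saddle-point problems with bilinear coupling, and it retunes its step sizes as it runs. Its analysis must therefore handle a metric that changes with the iteration. We give a short, self-contained proof that the iterates converge and that the ergodic gap is $\mathcal O(1/t)$. The problem is assumed to be finite-dimensional, to have closed convex data and to possess a saddle point. The step sizes are assumed to be positive and bounded, with summable relative decreases. The correction step is a projection, so its metric may be rescaled freely, and a suitable scaling makes the distance to each solution nonincreasing. A single one-step lemma then yields both results. The constants in the rate are the original ones, with one index corrected.

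**AMS subject classifications:** 49K35, 49M27, 65K10, 90C25

**Key words:** Primal-dual method, Saddle-point problem, Adaptive step size, Fejér monotonicity.

## 1. Introduction

We consider the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ g(x)+y^TAx-f^*(y). \tag{1.1}$$

Throughout, $A\in\mathbb R^{m\times n}$, the sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are closed and convex, and $g,f^*$ are proper, convex and lower semicontinuous. We assume that (1.1) has a saddle point with finite value.

The method of Chambolle and Pock [2] treats $g$ and $f^*$ in separate proximal steps, whose sizes $\tau,\sigma$ are limited by $\|A\|$. Goldstein et al. [5] let these sizes vary, provided that they stay bounded and their relative decreases are summable. Under the same two conditions, Zhang [12] introduced the parallel primal-dual (PPD) method, in which the proximal steps are independent and a correction step removes the need to know $\|A\|$. The main results of [12] are convergence of the iterates (Theorem 3.1 there) and an ergodic $\mathcal O(1/t)$ bound (Theorem 4.2 there).

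The difficulty is that each iteration contracts in its own metric. The closest existing analyses deal with this as follows.

- In [12], convergence rests on four lemmas, the last of which sums the errors caused by the changes of metric. A further estimate with tail products passes from a subsequence to the whole sequence. The rate requires a second one-step estimate, derived from a four-point identity.
- The projection methods of He [6] and of Solodov and Tseng [9], and their descendants [4, 11], make the correction in a fixed metric. Their Fejér argument is short, but it does not cover the changing metric of PPD.
- Combettes and Vũ [3] develop quasi-Fejér monotonicity for variable metrics in Hilbert space. That route uses a lemma on almost monotone sequences, convergence of the metrics, and a comparison of two cluster points.
- Variable metric inexact proximal methods are studied in [7, 8]. Convergence of PPD can be deduced from the general result [8, Theorem 1], but checking its hypotheses already takes the computations of Lemma 3.1 below. The ergodic estimate in [8] is stated for enlargements of monotone operators and compares consecutive metrics in both directions.

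Can the adaptive method be analyzed as briefly as one with a fixed metric? We show that it can. The PPD correction is a projection onto a hyperplane, and multiplying the metric by a positive number does not change a projection. We choose these numbers so that the metrics decrease. A change of metric then never increases a distance, and the fixed-metric argument applies as it stands.

This has the following consequences under the two step size conditions above.

- Convergence follows from one nonincreasing quantity. No accumulated error, quasi-Fejér lemma, limit of the metrics or monotone operator theory is needed.
- The same one-step lemma gives the rate of [12]. One product in its constants has to start at index $0$ instead of $1$ (Example 5.2).

The convergence proof also covers step sizes that range over a compact subinterval of $(0,\infty)$, as long as $\log(\tau_k/\sigma_k)$ has bounded variation.

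The two theorems are Zhang's and the tools are known; our contribution is the shorter route. The projection computation and the closing cluster-point argument are standard for projection methods [6, 9, 11]. Dividing the metrics by partial products appears in the proof of [3, Lemma 2.3], where it serves to show that the metrics converge. Weighting a one-step inequality is the "testing" of Valkonen [10], whose convergence result [10, Proposition 2.6] keeps the weighted metric constant.

Section 2 recalls the algorithm. Sections 3 and 4 contain the proofs of convergence and of the rate. Section 5, on which these proofs do not depend, examines the assumptions, and Section 6 concludes.

## 2. The parallel primal-dual algorithm

Write

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad \Omega=X\times Y,\qquad F=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad H_k=\begin{pmatrix}\tau_k^{-1}I_n&0\\0&\sigma_k^{-1}I_m\end{pmatrix}.$$

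Let $\theta(u)=g(x)+f^*(y)$ on $\Omega$ and $\theta=+\infty$ elsewhere. This function is convex and lower semicontinuous, and $D$ denotes the set where it is finite. We use $\|v\|_H^2=v^THv$, the spectral norm $\|A\|$, and the semidefinite order $\preceq$. Since $F^T=-F$, we have $v^TFv=0$ for every $v$.

**Algorithm 2.1** (PPD [12]).

1. Choose $u^0\in\Omega$, positive numbers $\tau_0,\sigma_0,\overline\tau,\overline\sigma$, and $\eta\in(0,1)$.

2. For $k=0,1,2,\dots$ do:

   (a) *Prediction*, which splits into independent problems in $x$ and $y$:
   $$\tilde u^k=\arg\min_u\Big\{\theta(u)+u^TFu^k+\tfrac12\|u-u^k\|_{H_k}^2\Big\}. \tag{2.1}$$

   (b) *Residual:* $e^k=u^k-\tilde u^k$ and $r^k=(H_k-F)e^k$. Let $p_k,d_k$ be the norms of the $x$- and $y$-blocks of $r^k$.

   (c) *Step size:* $\alpha_k=\|e^k\|_{H_k}^2\big/\|r^k\|_{H_k^{-1}}^2$.

   (d) *Correction:*
   $$u^{k+1}=u^k-\alpha_kH_k^{-1}r^k. \tag{2.2}$$

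   (e) *Parameters:* keep $\tau_k,\sigma_k$ unless $p_k\ge2d_k$ or $d_k\ge2p_k$, in which case
   $$\begin{aligned}\tau_{k+1}&=\min\Big\{\overline\tau,\ \tau_k\max\Big(\sqrt{\tfrac{\alpha_kp_k}{(1-\alpha_k)d_k}},\,1-\eta^k\Big)\Big\},\\ \sigma_{k+1}&=\min\Big\{\overline\sigma,\ \sigma_k\max\Big(\sqrt{\tfrac{\alpha_kd_k}{(1-\alpha_k)p_k}},\,1-\eta^k\Big)\Big\}.\end{aligned} \tag{2.3}$$

The correction is written in the form [12, (3.1b)], since the componentwise version printed there has a misprint. Rule (2.3) degenerates if a denominator vanishes, or if a maximum is zero at $k=0$. Any convention will do in these cases, provided that each maximum is given a value in $(0,+\infty]$ that is at least $1-\eta^k$.

Skew symmetry gives $(e^k)^Tr^k=\|e^k\|_{H_k}^2$, so $r^k=0$ only if $e^k=0$. In that case we put $\alpha_k=1$. Thus, for every $k$,

$$(e^k)^Tr^k=\|e^k\|_{H_k}^2=\alpha_k\|r^k\|_{H_k^{-1}}^2. \tag{2.4}$$

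Geometrically, $u^{k+1}$ is the $H_k$-projection of $u^k$ onto $\{u:(u-\tilde u^k)^Tr^k=0\}$.

## 3. Convergence analysis

As in [5, 12], the parameters enter only through two assumptions.

1. The numbers $\tau_k,\sigma_k$ are positive and bounded above.
2. $\sum_k\phi_k<\infty$, where $\phi_k=1-\min\{\tau_{k+1}/\tau_k,\ \sigma_{k+1}/\sigma_k,\ 1\}$.

Algorithm 2.1 satisfies both. Once (2.3) has been applied, we have $\tau_k\le\overline\tau$ and $\sigma_k\le\overline\sigma$, so each later update multiplies the parameters by at least $1-\eta^k$. Hence $\phi_k\le\eta^k$ for all but at most one $k$.

The definition of $\phi_k$ gives $0\le\phi_k<1$ and

$$(1-\phi_k)H_{k+1}\preceq H_k. \tag{3.1}$$

Put $w_k=\prod_{i=0}^{k-1}(1-\phi_i)$, with $w_0=1$. By Assumption 2 these weights decrease to a positive limit $w$, and therefore

$$w_k\ge w>0,\qquad w_{k+1}H_{k+1}\preceq w_kH_k. \tag{3.2}$$

For $u\in D$ define the gap

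$$G(v,u)=\theta(v)-\theta(u)+v^TFu.$$

It is convex and lower semicontinuous in $v$, and $G(v,u)=-G(u,v)$ for $u,v\in D$. The saddle points of (1.1) form the solution set $\Omega^*\neq\emptyset$ of the variational inequality

$$u^*\in D,\qquad G(u,u^*)=\theta(u)-\theta(u^*)+(u-u^*)^TFu^*\ge0\quad\forall u\in D. \tag{3.3}$$

**Lemma 3.1.** *For any $\tau_k,\sigma_k>0$, steps (a)–(d) satisfy*

$$\alpha_k\ge\big(1+\tau_k\sigma_k\|A\|^2\big)^{-1} \tag{3.4}$$

*and, for every $u\in D$,*

$$2\alpha_kG(\tilde u^k,u)\le2\alpha_k(\tilde u^k-u)^Tr^k=\|u^k-u\|_{H_k}^2-\|u^{k+1}-u\|_{H_k}^2-\alpha_k\|e^k\|_{H_k}^2. \tag{3.5}$$

*Proof.* Write $e^k=(e_x,e_y)$. Since $(e^k)^TFe^k=0$,

$$\|r^k\|_{H_k^{-1}}^2=\|e^k\|_{H_k}^2+\tau_k\|A^Te_y\|^2+\sigma_k\|Ae_x\|^2\le\big(1+\tau_k\sigma_k\|A\|^2\big)\|e^k\|_{H_k}^2,$$

which gives (3.4).

The smooth part of (2.1) has gradient $Fu^k-H_ke^k=F\tilde u^k-r^k$ at $\tilde u^k\in D$. The first-order optimality condition is therefore $G(u,\tilde u^k)\ge(u-\tilde u^k)^Tr^k$. By antisymmetry of $G$, this is the inequality in (3.5). The equality follows from (2.2) and (2.4):

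$$\begin{aligned}\|u^k-u\|_{H_k}^2-\|u^{k+1}-u\|_{H_k}^2&=2\alpha_k(u^k-u)^Tr^k-\alpha_k^2\|r^k\|_{H_k^{-1}}^2\\&=2\alpha_k(\tilde u^k-u)^Tr^k+\alpha_k\|e^k\|_{H_k}^2.\qquad\square\end{aligned}$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the iterates $u^k$ of steps (a)–(d) converge to a point of $\Omega^*$. In particular, this holds for Algorithm 2.1.*

*Proof.* By Assumption 1, (3.2) and (3.4), there is a $\mu>0$ such that, for all $k$,

$$\alpha_k\ge\mu,\qquad \mu I\preceq wH_k\preceq w_kH_k\preceq w_0H_0. \tag{3.6}$$

For $z\in\Omega^*$ let $V_k(z)=w_k\|u^k-z\|_{H_k}^2$. Take $u=z$ in (3.5) and multiply by $w_k$. Since $G(\tilde u^k,z)\ge0$, (3.2) and (3.6) give

$$V_{k+1}(z)\le V_k(z)-\mu^2\|e^k\|^2. \tag{3.7}$$

Hence $\{u^k\}$ is bounded and $e^k\to0$. The matrices $H_k$ are bounded by (3.6), so $r^k\to0$ as well.

Choose a convergent subsequence $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$, and lower semicontinuity and (3.5) yield

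$$G(u^\infty,u)\le\lim_{j\to\infty}(\tilde u^{k_j}-u)^Tr^{k_j}=0\qquad\forall u\in D.$$

Thus $u^\infty\in D$ and, by antisymmetry, $u^\infty\in\Omega^*$. Now $V_k(u^\infty)$ is nonincreasing by (3.7), and it tends to zero along $\{k_j\}$ by (3.6). Therefore $\mu\|u^k-u^\infty\|^2\le V_k(u^\infty)\to0$. $\square$

## 4. Computational complexity

Under Assumptions 1 and 2, put

$$C_\phi=\sum_{k=0}^\infty\phi_k,\qquad C_U=\frac1w=\prod_{k=0}^\infty(1-\phi_k)^{-1},\qquad \tilde u_t=\frac{\sum_{k=0}^t\alpha_k\tilde u^k}{\sum_{k=0}^t\alpha_k}.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $u\in\Omega$ and $u^*\in\Omega^*$. Let $c,C_H>0$ satisfy $c\,\tau_k\sigma_k\|A\|^2\le1$ and $\|u-u^*\|_{H_k}^2\le C_H\|u-u^*\|^2$ for all $k\ge1$. Then, for every $t\ge1$,*

$$\begin{aligned}&\theta(u)-\theta(\tilde u_t)+(u-\tilde u_t)^TFu\\&\quad\ge-\frac{1+c}{2ct}\Big(\|u^0-u\|_{H_0}^2+2C_\phi C_U\|u^0-u^*\|_{H_0}^2+2C_\phi C_H\|u-u^*\|^2\Big).\end{aligned} \tag{4.1}$$

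*Proof.* We may assume $u\in D$, and then the left side is $-G(\tilde u_t,u)$. Let $E_k=\|u^k-u\|_{H_k}^2$. Split $u^k-u$ at $u^*$, as in [12], and use $V_k(u^*)\le V_0(u^*)$ from (3.7). For $k\ge1$ this gives

$$E_k\le R:=2C_U\|u^0-u^*\|_{H_0}^2+2C_H\|u-u^*\|^2.$$

By (3.5) and (3.1),

$$2\alpha_kG(\tilde u^k,u)\le E_k-(1-\phi_k)E_{k+1}\le E_k-E_{k+1}+\phi_kR.$$

Summing over $0\le k\le t$ and using the convexity of $G(\cdot,u)$, we obtain

$$G(\tilde u_t,u)\le\frac{E_0+C_\phi R}{2\sum_{k=0}^t\alpha_k}.$$

Finally, $\sum_{k=0}^t\alpha_k\ge ct/(1+c)$ by (3.4). $\square$

Assumption 1 and (3.6) allow $c$ and $C_H$ to be chosen independently of $u$. The predictors are bounded, and so are their averages. The right side of (4.1) is thus $\mathcal O(1/t)$ uniformly over $u\in\Omega$ with $\|u-\tilde u_t\|\le1$, which is the measure of accuracy used in [12].

## 5. The role of the assumptions

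The proof of Theorem 3.1 uses Assumption 2 only to find weights satisfying (3.2). Other weights show that the common scale of $\tau_k$ and $\sigma_k$ may oscillate indefinitely. For a constant ratio $\tau_k/\sigma_k$, this is covered by the fixed-metric theory of [4]. Conditions on the ratio have also been proposed for the Chambolle–Pock method; see the discussion in [1].

**Corollary 5.1.** *Let $\tau_k,\sigma_k$ lie in a compact subinterval of $(0,\infty)$, and let $\rho_k=\tau_k/\sigma_k$ satisfy $\sum_k|\log(\rho_{k+1}/\rho_k)|<\infty$. Then the iterates of steps (a)–(d) converge to a point of $\Omega^*$.*

*Proof.* Let $\pi_k=\prod_{i<k}\min\{1,\rho_i/\rho_{i+1}\}$ and $w_k=\pi_k\tau_k$. Then $w=\inf_kw_k>0$, and $w_kH_k=\operatorname{diag}(\pi_kI_n,\pi_k\rho_kI_m)$ is nonincreasing. So (3.2) holds, and the proof of Theorem 3.1 applies. $\square$

**Example 5.1.** Some restriction on the ratio is needed. Take $X=Y=\mathbb R$, $A=1$ and $g=f^*=0$, and let $(\tau_k,\sigma_k)$ alternate between $(4,\frac14)$ and $(\frac14,4)$. Steps (a)–(d) give $\alpha_k=\frac12$ and

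$$u^{k+1}=\frac12\begin{pmatrix}1&-\tau_k\\\sigma_k&1\end{pmatrix}u^k.$$

The product of two consecutive matrices has trace $-225/64<-2$, so it has an eigenvalue of modulus greater than one. The iterates are unbounded for some $u^0$.

**Example 5.2.** In [12] the product defining $C_U$ is printed as starting at index $1$. The estimate [12, (3.5)] needs the factor with index $0$, and so does (4.1).

Take $X=Y=\mathbb R$, $A=0$, $g(x)=x^2/2$, $f^*=0$ and $u^0=(1,0)$. Let $\tau_0=\sigma_0=1$ and $\tau_k=\sigma_k=\varepsilon\in(0,1)$ for $k\ge1$. These parameters satisfy Assumptions 1 and 2, and $\alpha_k=1$, $\tilde u^k=(\frac12(1+\varepsilon)^{-k},0)$. For $u=u^*=0$, $c=1$ and $t=25$, the left side of (4.1) tends to $-1/8$ as $\varepsilon\to0$. Without the first factor we would have $C_U=1$, and the right side would be at least $-3/25>-1/8$.

## 6. Conclusions

For bounded step sizes with summable relative decreases, the metrics of the PPD method can be rescaled into a nonincreasing sequence. Convergence then follows from the plain Fejér inequality (3.7). The relation (3.5) behind it, kept at an arbitrary comparison point, also gives the ergodic rate.
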